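# Strongest NP-Logic Systems and Total Search Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An NP-logic system is a logic system, with models of polynomial size, whose *model existence* problem is in NP. Shen and Zhao proved that among those with *model checking* in NP there is a strongest one under poly-time model-equivalent reduction. We characterize when this remains true for harder model checking. For model checking in $D^P$, $\Delta_2^p$ or $\Sigma_2^p$, a strongest NP-system exists if and only if the total search class $\mathrm{TF}\Sigma_2^p$ has a complete problem. The corresponding equivalence holds at every higher level of the polynomial hierarchy. For co-NP, a complete disjoint co-NP pair is needed in addition. For PSPACE, a strongest NP-system exists unconditionally. Among all NP-systems there is none, as Shen and Zhao conjectured.

## 1 Introduction

A logic system assigns a set of models to each theory. In this paper models always have polynomial size. The system is an *NP-system* if the theories that have a model form a set in NP. This condition says little about how hard it is to check a given model, as three NP-systems discussed by Shen and Zhao [12] illustrate:

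- ∃PF, the existentially quantified propositional formulas, has NP-complete model checking.
- PF, the propositional formulas, has co-NP-complete model checking under minimal model semantics.
- ∃PF has $D^P$-complete model checking under minimal model semantics.

Zhao and Kleine Büning [16] proposed to compare systems by *model-equivalent reductions*. Such a reduction translates theories in polynomial time. It also maps the models of each theory bijectively, in polynomial time, onto the models of its translation. Write $\mathrm{NPS}(\mathcal C)$ for the NP-systems with model checking in a class $\mathcal C$, and call a member *strongest* if all members reduce to it. The starting point is the following:

- ∃PF is strongest in NPS(NP), and PF is strongest in NPS(P). This is the main theorem of [12].
- ∃PF under minimal model semantics is at least as strong as the other two examples [12].
- Shen and Zhao conjectured that, under a suitable complexity assumption, no NP-system is strongest overall.

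Their theorem rests on the Cook–Levin construction. That construction also gives universal systems for larger classes, but it no longer keeps model existence in NP. This paper determines what is needed to keep it there. We prove the following classification.

| Model checking in | A strongest NP-system exists |
|---|---|
| co-NP | iff $\mathrm{TF}\Sigma_2^p$ has a complete problem and a complete disjoint co-NP pair exists |
| $D^P$, $\Theta_2^p$, $\Delta_2^p$ or $\Sigma_2^p$ | iff $\mathrm{TF}\Sigma_2^p$ has a complete problem |
| $\Pi_k^p$, $\Delta_{k+1}^p$ or $\Sigma_{k+1}^p$, for $k\ge2$ | iff $\mathrm{TF}\Sigma_{k+1}^p$ has a complete problem |
| PH | iff PH collapses |
| PSPACE or EXP | always |
| the decidable sets, or no restriction | never |

Here $\mathrm{TF}\Sigma_{k+1}^p$ is the class of total search problems with solutions checkable in $\Pi_k^p$ [8]. The first three rows are the main contribution. We do not decide their conditions, but we show that all of them fail relative to one oracle. The last row proves the conjecture with no assumption, by a short diagonalization.

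The main difficulty is to obtain a complete search problem from a strongest system. The map on models need not be efficiently invertible, and it may send exponentially many non-models to the image of a model. A model of the translated theory therefore need not reveal a model of the original one. We recover one nevertheless, without strengthening the definition of reduction.

Apart from [12, 16], the closest work concerns a different notion of logic. Gurevich [6] and Dahan and Dawar [4] relate logics capturing $\Sigma_k^p\cap\Pi_k^p$ to complete problems for these classes. Our proofs adapt four known ideas:

- Jeřábek's passage from Turing to many-one completeness for TFNP, published in [11];
- the alternative between a small circuit and a short list of counterexamples [3, 5, 9];
- the pruning argument for membership comparable sets [1, 2, 10];
- Sipser's scheme for oracles without complete sets [13].

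Section 2 contains the definitions and the known results that we use. Section 3 proves the classification and the oracle result. Section 4 lists some remaining questions.

## 2 Logic Systems, Reductions and Search Problems

Strings are binary, and tuples are coded in a standard way. We put $\Sigma_0^p=\Pi_0^p=\mathrm P$.

**Definition 1** ([12]). A *logic system* is a triple $\mathcal S=(T,S,R)$ such that:

- the set $T$ of *theories* and the set $S$ of *interpretations* are in P;
- $R\subseteq T\times S$, and for some polynomial $p$, $R(t,w)$ implies $|w|\le p(|t|)$.

The *models* of $t$ are the elements of $\mathrm{Mod}(t)=\{w:R(t,w)\}$. The *model checking* problem is $R$. The system is an *NP-system* if $\{t\in T:\mathrm{Mod}(t)\neq\emptyset\}$ is in NP.

In [12] the alphabets are arbitrary and models have length exactly $p(|t|)$. Coding and padding give poly-time model-equivalent reductions in both directions between the two conventions. In the systems constructed below every string is an interpretation, so we describe only theories and models.

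**Definition 2** ([12, 16]). We write $(T_1,S_1,R_1)\preceq_{ptime}(T_2,S_2,R_2)$ if there are poly-time functions $f:T_1\to T_2$ and $g:T_1\times S_1\to S_2$ such that, for every $t\in T_1$, the map $g(t,\cdot)$ restricts to a bijection from $\mathrm{Mod}(t)$ onto $\mathrm{Mod}(f(t))$.

For $\preceq_{pspace}$, the function $f$ need only be computable in polynomial space, with output of polynomial length. The superscript $equ$ means that $g(t,w)=w$, so that $t$ and $f(t)$ have the same models.

The word *strongest* always refers to $\preceq_{ptime}$.

**Definition 3.** A class $\mathcal C$ is *principal* if it consists of all languages that are poly-time many-one reducible to one language $B\neq\emptyset,\{0,1\}^*$. It is *regular* if it is principal and $L\cap L'\in\mathcal C$ whenever $L\in\mathcal C$ and $L'\in\mathrm{NP}$.

**Example 1.**

1. $D^P$, $\Theta_2^p$, $\Delta_2^p$ and $\Sigma_2^p$ are regular classes between co-NP and $\Sigma_2^p$.
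2. For $k\geq2$, the classes $\Pi_k^p$, $\Delta_{k+1}^p$ and $\Sigma_{k+1}^p$ are regular. So are PSPACE and EXP.
3. co-NP is principal. It is regular only if NP = co-NP.

**Definition 4** ([8, 11]). Let $k\ge1$. A relation $Q\in\Pi_k^p$ belongs to $\mathrm{TF}\Sigma_{k+1}^p$ if every $x$ has a *solution*, that is, a string $w$ with $Q(x,w)$, and all solutions have length polynomially bounded in $|x|$. A member $K$ is *complete* if for every member $Q$ there are poly-time functions $r,h$ such that
$$K(r(x),y)\ \Longrightarrow\ Q(x,h(x,y)).$$

A pair $(X^*,Y^*)$ of disjoint co-NP sets is *complete* if for every such pair $(X,Y)$ some poly-time function maps $X$ into $X^*$ and $Y$ into $Y^*$.

We use three further conventions.

- Malformed instances of a search problem have the empty string as their only solution.
- A language in $\Sigma_i^p$, $i\ge1$, has the form $\{x:\exists v\,V(x,v)\}$, where $V\in\Pi_{i-1}^p$ bounds $|v|$ polynomially in $|x|$. We fix such a $V$, and call $v$ a *certificate* for $x$ if $V(x,v)$.
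- A *program* $\pi$ is a deterministic machine together with a unary time bound. Its value $\pi(w)$ is the output on $w$, or the empty string if the bound is exceeded. Programs can be evaluated in polynomial time. For a poly-time function $h$, a program agreeing with $h(t,\cdot)$ on all strings of length at most $m$ can be computed from $(t,1^m)$ in polynomial time.

A *$\Sigma_k$-sentence* is a closed prenex quantified Boolean formula $\sigma=\exists z\,\theta(z)$ with $k$ alternating blocks, the first being $z$. A *witness* of $\sigma$ is an assignment to $z$ that makes $\theta$ true. Being a witness is a $\Pi_{k-1}^p$ property.

**Lemma 1.**

1. ([14, 15]) For $k\ge1$, the true $\Sigma_k$-sentences form a many-one complete set for $\Sigma_k^p$.
2. ([7]) Fix $d\geq3$ and a polynomial $p$. Let $F_{d,n}$ be the read-once formula with $d$ alternating levels of OR and AND gates, an OR on top, and all fan-ins $2^n$. For all large $n$, no depth-$d$ AND/OR circuit of size at most $2^{p(n)}$ and bottom fan-in at most $p(n)$ computes $F_{d,n}$.

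The next lemma is Jeřábek's argument [11], applied at a higher level.

**Lemma 2.** *Let $k\ge1$ and $K_1,K_2\in\mathrm{TF}\Sigma_{k+1}^p$. Suppose that every problem in $\mathrm{TF}\Sigma_{k+1}^p$ is solved by a poly-time algorithm with queries to $K_1$, $K_2$ and a $\Sigma_k^p$ language, whichever valid answers it receives. Then $\mathrm{TF}\Sigma_{k+1}^p$ has a complete problem.*

**Proof.** The problem of returning a witness of a given $\Sigma_k$-sentence, or reporting that it is false, is in $\mathrm{TF}\Sigma_{k+1}^p$. Let $K_0$ be the tagged disjoint union of this problem, $K_1$ and $K_2$. All the queries can be put to $K_0$.

An instance of $K$ is a triple $(M,x,1^s)$, where $M$ is an oracle machine. A solution lists one answer for each query in the run of $M$ on $x$, cut off after $s$ steps. The $i$-th answer must be a $K_0$-solution of the query asked after the first $i-1$ answers. Such lists exist and have polynomial length. They are recognized by a conjunction of polynomially many $\Pi_k^p$ conditions, so $K\in\mathrm{TF}\Sigma_{k+1}^p$.

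If $M$ solves $Q$ in time $p$, map $x$ to $(M,x,1^{p(|x|)})$. Replaying the run with any solution of this instance yields a solution of $x$. ∎

## 3 Strongest NP-Logic Systems

**Theorem 1.** *Let $k\geq1$, and let $\mathcal C$ be a regular class with $\Pi_k^p\subseteq\mathcal C\subseteq\Sigma_{k+1}^p$. The following are equivalent.*

1. *$\mathrm{TF}\Sigma_{k+1}^p$ has a complete problem.*
2. *Some $\mathcal U\in\mathrm{NPS}(\mathcal C)$ satisfies $\mathcal S\preceq^{equ}_{ptime}\mathcal U$ for all $\mathcal S\in\mathrm{NPS}(\mathcal C)$.*
3. *$\mathrm{NPS}(\mathcal C)$ has a strongest system.*
4. *Some $\mathcal U\in\mathrm{NPS}(\Sigma_{k+1}^p)$ satisfies $\mathcal S\preceq_{ptime}\mathcal U$ for all $\mathcal S\in\mathrm{NPS}(\Pi_k^p)$.*

The implications (2)⇒(3)⇒(4) are immediate. Lemmas 3 and 4 prove (1)⇒(2), and Lemmas 5 and 6 prove (4)⇒(1).

To build a strongest system, we first take a universal system whose satisfiable theories lie inside a suitable NP set. We then add models until every theory in that set is satisfiable.

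**Definition 5.** A *frame* for $\mathcal C$ is a logic system $\mathcal D$ with model checking in $\mathcal C$, together with an NP set $E$ of its theories, such that:

- (F1) every theory of $\mathcal D$ that has a model belongs to $E$;
- (F2) for each $\mathcal S\in\mathrm{NPS}(\mathcal C)$ there is a poly-time map $f$ from its theories to those of $\mathcal D$ such that $\mathrm{Mod}(f(t))=\mathrm{Mod}(t)$, and $f(t)\in E$ only if $t$ has a model.

**Lemma 3.**

1. *Every regular class has a frame.*
2. *If a complete disjoint co-NP pair exists, then co-NP has a frame.*

**Proof.** In both parts, let $B$ be a many-one complete language for the class.

(1) The theories are the triples $(1^m,\pi,\chi)$, where $\pi$ is a program and $\chi$ is a propositional formula. A string $w$ is a model if $|w|\le m$, $\pi(w)\in B$, and $\chi$ is satisfiable. Model checking is in $\mathcal C$ by regularity. Let $E$ consist of the triples with $\chi$ satisfiable. Then (F1) holds.

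Given a theory $t$ of $\mathcal S$, let $m$ be the bound on the length of its models. Let $\pi$ compute the reduction of "$w$ is a model of $t$" to $B$. By the Cook–Levin theorem, compute a formula $\chi$ that is satisfiable exactly when $t$ has a model. This triple satisfies (F2).

(2) Let $(X^*,Y^*)$ be complete. The theories are the triples $(1^m,\pi,\rho)$, where $\pi$ and $\rho$ are programs. A string $w$ is a model if $|w|\le m$, $\pi(w)\in B$ and $\rho(w)\in X^*$. This is a co-NP condition. Put a triple into $E$ if $\rho(w)\notin Y^*$ for some $w$ of length at most $m$. Then $E\in\mathrm{NP}$, and (F1) follows from $X^*\cap Y^*=\emptyset$.

For $\mathcal S=(T,S,R)\in\mathrm{NPS}(\text{co-NP})$, the sets $X=R$ and $Y=\{(t,w):t\in T,\ \mathrm{Mod}(t)=\emptyset\}$ are disjoint and in co-NP. Let $r$ reduce $(X,Y)$ to $(X^*,Y^*)$. Given $t$, choose $m$ and $\pi$ as in (1), and let $\rho$ compute $r(t,\cdot)$. Every model $w$ of $t$ has $\rho(w)\in X^*$, so the triple has exactly the models of $t$. If $t$ has no model, then $\rho(w)\in Y^*$ whenever $|w|\le m$, so the triple is not in $E$. ∎

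**Lemma 4.** *Let $k\ge1$, and let $\mathcal C$ be a principal class with $\Pi_k^p\subseteq\mathcal C\subseteq\Sigma_{k+1}^p$ that has a frame. If $\mathrm{TF}\Sigma_{k+1}^p$ has a complete problem, then statement (2) of Theorem 1 holds for $\mathcal C$.*

**Proof.** Let $K$ be complete, let $(\mathcal D,E)$ be a frame, and let $p$ bound the lengths of models in $\mathcal D$. The statement that a theory $d$ of $\mathcal D$ has a model is in $\Sigma_{k+1}^p$. Let $V(d,\xi)$ be its $\Pi_k^p$ certificate relation.

The theories of $\mathcal U$ are the triples $(d,x,\eta)$, where $d$ is a theory of $\mathcal D$, $x$ is a string and $\eta$ is a program. The models of such a triple are the models of $d$ and the *extra models*
$$1^{p(|d|)+1}\langle e,y,z\rangle,$$
where:

- $e$ is a certificate for the NP statement $d\in E$;
- $K(x,y)$ holds;
- $z$ is a certificate for the $\Sigma_k^p$ statement $\neg V(d,\eta(y))$.

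All models have polynomial length. For a string of length at most $p(|d|)$, model checking is a question about $\mathcal D$. For a longer string it is a $\Pi_k^p$ question. Both reduce to the complete language of $\mathcal C$, so model checking for $\mathcal U$ is in $\mathcal C$.

We claim that $(d,x,\eta)$ has a model exactly when $d\in E$. If it has a model, then $d\in E$, either by (F1) or by the certificate $e$. Conversely, let $d\in E$, and take $y$ with $K(x,y)$. If $V(d,\eta(y))$ holds, then $d$ has a model. Otherwise there is an extra model. Hence $\mathcal U\in\mathrm{NPS}(\mathcal C)$.

Now let $\mathcal S\in\mathrm{NPS}(\mathcal C)$, and take $f$ from (F2). Define a search problem $Q$ on the theories $t$ of $\mathcal S$ by
$$Q(t,\xi)\iff V(f(t),\xi)\ \text{ or }\ \bigl(f(t)\notin E\text{ and }\xi\text{ is empty}\bigr).$$
This relation is in $\Pi_k^p$, and it is total by (F2). Let $r,h$ reduce $Q$ to $K$. Translate $t$ to $(f(t),r(t),\eta_t)$, where the program $\eta_t$ agrees with $h(t,\cdot)$ up to the length bound for $K$-solutions of $r(t)$.

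This theory has no extra models. If $f(t)\notin E$, there is no certificate $e$. If $f(t)\in E$, then every $y$ with $K(r(t),y)$ satisfies $V(f(t),\eta_t(y))$, so there is no certificate $z$. Its models are therefore exactly those of $t$. ∎

The converse cannot be proved by counting models alone. Take a frame for $\Sigma_{k+1}^p$, delete the lexicographically least model of each satisfiable theory, and give each theory in $E$ one new model. The result is in $\mathrm{NPS}(\Sigma_{k+1}^p)$, and it reproduces the model counts of every system in that class. We must therefore use the time bound on $g$. We will view $g$ as a family of small circuits that try to predict which prefixes extend to witnesses.

Fix $k\ge1$. The *size* of a circuit will be the length of its description.

**Definition 6.** A *question* is a triple $\psi=(\sigma,u_0,u_1)$, where $\sigma$ is a $\Sigma_k$-sentence and $u_0,u_1$ are strings. Its *answer* is
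$$D(\psi)=\{a\in\{0,1\}:\text{no witness of }\sigma\text{ begins with }u_a\}.$$
The question has *order* $n$ if its three components have length at most $n$. We code these questions by strings of length $N=3(n+1)$.

- A *guesser* of order $n$ is a circuit with $N$ inputs whose output is read as one of the three sets $\{0\}$, $\{1\}$, $\{0,1\}$. It *hits* $\psi$ if its output on $\psi$ is $D(\psi)$.
- A *finder* of order $n$ is a circuit that takes a $\Sigma_k$-sentence of length at most $n$ and outputs two strings. Whenever the sentence is true, at least one of them must be a witness.

**Lemma 5.** *There is a polynomial $q$ such that, for all $n,s\ge1$, at least one of the following exists:*

- *(a) a finder of order $n$ and size at most $q(n+s)$;*
- *(b) a list of at most $3(s+1)$ questions of order $n$ such that every guesser of order $n$ and size at most $s$ hits one of them.*

**Proof.** Start with the set $H$ of all guessers of order $n$ and size at most $s$. It has fewer than $2^{s+1}$ members. While $H$ is nonempty and some question of order $n$ is hit by at least a quarter of $H$, add that question to the list and delete the guessers that hit it. Since $(3/4)^3<1/2$, there are at most $3(s+1)$ steps. If $H$ becomes empty, we have (b).

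Otherwise every question of order $n$ is hit by less than a quarter of the remaining set $H$. Draw $m=72N$ members of $H$ independently and uniformly. By Hoeffding's inequality, a fixed question is hit by at least $m/3$ of them with probability at most $e^{-2m/144}=e^{-N}$. There are at most $2^N$ questions. So for some sample, every question is hit fewer than $m/3$ times.

Let $G(\psi)$ be the most frequent output of this sample on $\psi$, with ties broken in a fixed way. It occurs at least $m/3$ times. Thus
$$G(\psi)\neq D(\psi)\quad\text{for every question }\psi\text{ of order }n.\tag{$*$}$$

We use $G$ to prune prefixes. Given $\sigma$ and three prefixes $u_0,u_1,u_2$, put $\psi=(\sigma,u_0,u_1)$ and discard
$$u_0\ \text{ if }G(\psi)=\{1\},\qquad u_1\ \text{ if }G(\psi)=\{0\},\qquad u_2\ \text{ if }G(\psi)=\{0,1\}.$$
If the discarded prefix were the only one of the three that extends to a witness, then in each case $D(\psi)=G(\psi)$, contrary to $(*)$. So if one of the three extends to a witness, one of the remaining two does.

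Start with the empty prefix, and perform one round for each variable in the first block of $\sigma$. In a round, replace every current prefix by its two one-bit extensions, and prune until two prefixes remain. If $\sigma$ is true, some current prefix always extends to a witness. Hence one of the two final strings is a witness. Given the sample, this procedure takes time polynomial in $n+s$, which gives (a). ∎

Let $J$ be the following search problem. On $(1^n,1^s)$, return a finder as in (a) or a list as in (b). Each question $\psi$ in a list must come with its answer $D(\psi)$ and, for each $a\notin D(\psi)$, with a witness beginning with $u_a$.

Then $J\in\mathrm{TF}\Sigma_{k+1}^p$. It is total by Lemma 5. A finder is correct if, for all $\sigma$ of length at most $n$ and all $z$, either $z$ is not a witness of $\sigma$ or one of the two outputs is. This is a $\Pi_k^p$ condition. For a list, the supplied witnesses are checked in $\Pi_{k-1}^p$, and the claims $a\in D(\psi)$ in $\Pi_k^p$. Given the answers, the hitting property is in co-NP.

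**Lemma 6.** *Statement (4) of Theorem 1 implies that $\mathrm{TF}\Sigma_{k+1}^p$ has a complete problem.*

**Proof.** Let $\mathcal U$ be as in (4). Let $V(t,y,v)$ be the $\Pi_k^p$ certificate relation for the statement that $y$ is a model of $t$ in $\mathcal U$. Define a search problem $K_{\mathcal U}$ on the theories $t$ of $\mathcal U$. Its solutions are the pairs $(y,v)$ with $V(t,y,v)$, and the empty string if $t$ has no model. Since $\mathcal U$ is an NP-system, having no model is a co-NP condition. Hence $K_{\mathcal U}\in\mathrm{TF}\Sigma_{k+1}^p$.

Let $Q\in\mathrm{TF}\Sigma_{k+1}^p$. By Lemma 2, it suffices to solve $Q$ in polynomial time with queries to $K_{\mathcal U}$, $J$ and a $\Sigma_k^p$ language. After padding, all solutions of an instance $x$ have the same polynomial length $\ell=\ell(|x|)\geq1$.

*Step 1: isolating a solution.* Regard $Q$ as a logic system, with instances as theories and solutions as models. Every theory has a model, so this system is in $\mathrm{NPS}(\Pi_k^p)$. Let $(f_1,g_1)$ reduce it to $\mathcal U$.

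Call $(x,y,v)$ *valid* if $V(f_1(x),y,v)$. For a valid triple, exactly one solution $w^*$ of $x$ satisfies $g_1(x,w^*)=y$. It remains to distinguish $w^*$ from the non-solutions with the same image.

*Step 2: an auxiliary system.* The theories of the system $\mathcal A$ are all tuples
$$t=(x,y,v,j,b,\psi),$$
where $1\le j\le\ell(|x|)$, $b\in\{0,1\}$, and $\psi=(\sigma,u_0,u_1)$ is a question. For $w\in\{0,1\}^{\ell}$, define a set of labels by
$$A_t(w)=\begin{cases}D(\psi)&\text{if }w_j=b,\\ \{\star\}&\text{if }w_j\ne b.\end{cases}$$
The models of $t$ are of three kinds, coded so that different kinds are disjoint:

- (i) pairs $(w,a)$ with $Q(x,w)$, $g_1(x,w)=y$ and $a\in A_t(w)$;
- (ii) pairs of witnesses of $\sigma$ that begin with $u_0$ and $u_1$, respectively;
- (iii) certificates for the $\Sigma_k^p$ statement that $(x,y,v)$ is not valid.

These models have polynomial length and can be checked in $\Pi_k^p$. If the triple is not valid, there is a model of kind (iii). If $D(\psi)=\emptyset$, there is one of kind (ii). If the triple is valid and $D(\psi)\ne\emptyset$, then
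$$\mathrm{Mod}(t)=\{(w^*,a):a\in A_t(w^*)\}\neq\emptyset.\tag{$**$}$$
So every theory has a model, and $\mathcal A\in\mathrm{NPS}(\Pi_k^p)$. Fix a reduction $(f,g)$ from $\mathcal A$ to $\mathcal U$.

*Step 3: the first two queries.* On input $x$, query $K_{\mathcal U}$ at $f_1(x)$. This theory has a model, so the reply gives a valid triple $(x,y,v)$. The triple and its solution $w^*$ stay fixed from now on.

By Lemma 1(1), from $x$ and $w\in\{0,1\}^\ell$ we can compute in polynomial time a $\Sigma_k$-sentence $\sigma_w$ that is true exactly when $\neg Q(x,w)$. Let $n$, a polynomial in $|x|$, bound the lengths of these sentences.

For $w,w'\in\{0,1\}^\ell$ and $1\le j\le\ell$, define a guesser $G_{w,w',j}$ of order $n$. On a question $\psi$, it forms $t=(x,y,v,j,w_j,\psi)$. It outputs $\{a\}$ for the least $a\in\{0,1\}$ such that
$$g(t,(w,a))\neq g(t,(w',\star)),$$
and it outputs $\{0,1\}$ if there is no such $a$. This computation takes time polynomial in $|x|$. So all these guessers have circuits of size at most $s$, for a fixed polynomial $s=s(|x|)$. The algorithm does not construct them. It only queries $J$ at $(1^n,1^s)$.

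*Step 4: the reply is a finder.* In this case $Q(x,w)$ holds exactly when neither output of the finder on $\sigma_w$ is a witness of $\sigma_w$. This is a $\Sigma_{k-1}^p$ condition. Whether some $w$ with a given prefix satisfies it is therefore a $\Sigma_k^p$ query, and prefix search finds a solution.

*Step 5: the reply is a list.* Form all theories $t=(x,y,v,j,b,\psi)$ such that $1\le j\le\ell$, $b\in\{0,1\}$, and $\psi$ is a listed question with $D(\psi)\ne\emptyset$. There are polynomially many. For each of them, query $K_{\mathcal U}$ at $f(t)$ to obtain a model $y_t$ of $f(t)$.

Call $w\in\{0,1\}^\ell$ *consistent* if, for each of these theories $t$, there is $a\in A_t(w)$ with $g(t,(w,a))=y_t$. The answers $D(\psi)$ come with the list, so consistency is decidable in polynomial time from the data at hand. By $(**)$ and the surjectivity of $g(t,\cdot)$ on models, $w^*$ is consistent.

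We show that no $w'\neq w^*$ is consistent. Choose $j$ with $w'_j\ne w^*_j$. The guesser $G_{w^*,w',j}$ hits some listed question $\psi$, and in particular $D(\psi)\ne\emptyset$. Thus $t=(x,y,v,j,w^*_j,\psi)$ is one of the theories formed above. It satisfies $A_t(w^*)=D(\psi)$ and $A_t(w')=\{\star\}$.

Suppose that $D(\psi)=\{0,1\}$. The guesser outputs this set, so $g(t,(w^*,0))=g(t,(w^*,1))$. But both $(w^*,0)$ and $(w^*,1)$ are models of $t$, which contradicts injectivity on models.

Hence $D(\psi)=\{a\}$ for some $a$. By $(**)$, the only model of $t$ is $(w^*,a)$. Since the guesser outputs $\{a\}$,
$$y_t=g(t,(w^*,a))\neq g(t,(w',\star)).$$
So $w'$ is not consistent.

The only consistent string is therefore $w^*$, and prefix search with NP queries finds it. ∎

This completes the proof of Theorem 1. For co-NP, Lemma 3 used an additional hypothesis. That hypothesis is also necessary.

**Theorem 2.** *NPS(co-NP) has a strongest system if and only if $\mathrm{TF}\Sigma_2^p$ has a complete problem and a complete disjoint co-NP pair exists.*

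**Proof.** The two conditions are sufficient by Lemmas 3(2) and 4.

Conversely, let $\mathcal U=(T,S,R)$ be strongest. Lemma 6 gives a complete problem for $\mathrm{TF}\Sigma_2^p$. The sets
$$X^*=R,\qquad Y^*=\{(t,y):t\in T,\ \mathrm{Mod}(t)=\emptyset\}$$
are disjoint and in co-NP. We show that they form a complete pair.

Let $(X,Y)$ be a disjoint co-NP pair. Define a system in which every string $x$ is a theory. Its models are the string $0$, if $x\in X$, and the strings $1z$ where $z$ is a certificate for $x\notin Y$. Model checking is in co-NP. Since $X\cap Y=\emptyset$, the theory $x$ has a model exactly when $x\notin Y$. So this is an NP-system, and it has a reduction $(f,g)$ to $\mathcal U$. The map $x\mapsto(f(x),g(x,0))$ sends $X$ into $X^*$ and $Y$ into $Y^*$. ∎

Pudlák [11] conjectures that there is no complete disjoint co-NP pair. Under that conjecture, NPS(co-NP) has no strongest system.

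We now turn to larger classes and to poly-space reductions. For a system $\mathcal U$, let $\mathrm{Two}(\mathcal U)$ be the set of its theories with at least two models. For a language $L$, let $\mathcal S_L$ be the NP-system in which a string $x$ has the models $0$ and $1$ if $x\in L$, and only the model $0$ otherwise. A reduction $(f,g)$ from $\mathcal S_L$ to $\mathcal U$ satisfies $x\in L\iff f(x)\in\mathrm{Two}(\mathcal U)$.

**Theorem 3.**

1. *Let $\mathcal C$ be regular and closed under complement and polynomially bounded existential quantification. Then statement (2) of Theorem 1 holds for $\mathcal C$. In particular, NPS(PSPACE) and NPS(EXP) have strongest systems.*
2. *Let $\mathcal C\subseteq\mathrm{PSPACE}$ be principal. Then some $\mathcal U\in\mathrm{NPS}(\mathcal C)$ satisfies $\mathcal S\preceq^{equ}_{pspace}\mathcal U$ for all $\mathcal S\in\mathrm{NPS}(\mathcal C)$.*
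3. *NPS(PH) has a strongest system if and only if PH collapses.*
4. *For every NP-system $\mathcal U$ there is an NP-system $\mathcal U'$ with $\mathcal U\preceq^{equ}_{ptime}\mathcal U'$ and $\mathcal U'\not\preceq_{pspace}\mathcal U$. If $\mathcal U$ has decidable model checking, so does $\mathcal U'$.*

**Proof.** (1) Take a frame $(\mathcal D,E)$, with length bound $p$. Add the model $1^{p(|d|)+1}$ to each $d\in E$ that has no model in $\mathcal D$. The closure properties keep model checking in $\mathcal C$. The satisfiable theories are now exactly those in $E$. By (F2), no theory $f(t)$ gains a model.

(2) Let $B$ be complete for $\mathcal C$. The system $\mathcal U$ has one theory without models. Its other theories are the triples $(1^m,\pi,w_0)$, with models
$$\{w_0\}\cup\{w:|w|\le m,\ \pi(w)\in B\}.$$
Model existence is in P, and model checking is in $\mathcal C$. Given a theory $t$ of $\mathcal S$, search for a model $w_0$ in polynomial space. If there is none, output the theory without models. Otherwise output $(1^m,\pi,w_0)$, with $m$ and $\pi$ as in Lemma 3.

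(3) If PH collapses, it satisfies the hypotheses of (1). Conversely, let $\mathcal U$ be strongest, with model checking in $\Sigma_i^p$ for some $i\geq1$. Then $\mathrm{Two}(\mathcal U)\in\Sigma_i^p$. For every $L\in\mathrm{PH}$ we have $\mathcal S_L\preceq_{ptime}\mathcal U$, and hence $L\in\Sigma_i^p$.

(4) Let $(f_e)$ be an effective list, indexed by strings, of the total poly-space functions with output of polynomial length. Put
$$L=\{e:f_e(1e)\notin\mathrm{Two}(\mathcal U)\}.$$
In $\mathcal U'$, the theory $0t$ has the models of $t$ in $\mathcal U$, and the theory $1x$ has the models of $x$ in $\mathcal S_L$. This is an NP-system, and $t\mapsto0t$ reduces $\mathcal U$ to it.

If $f_e$ were the translation in a reduction from $\mathcal U'$ to $\mathcal U$, we would have $e\in L\iff f_e(1e)\in\mathrm{Two}(\mathcal U)$. This contradicts the definition of $L$. Finally, $L$ is decidable whenever model checking for $\mathcal U$ is. ∎

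The third example of the introduction is a natural candidate for a strongest member of $\mathrm{NPS}(D^P)$. It is not one unless the polynomial hierarchy collapses.

**Proposition 1.** *If every system in NPS(co-NP) is $\preceq_{ptime}$-reducible to ∃PF under minimal model semantics, then $\Sigma_2^p=\Delta_2^p$.*

**Proof.** Whether an ∃PF formula has two minimal models is decidable in $\Delta_2^p$. With an NP oracle, find a minimal model $M$ if one exists, and then ask whether some model does not contain $M$.

Let $L\in\Sigma_2^p$. Give each string $x$ the model $0$ and the models $1v$, where $v$ is a certificate for $x\in L$. This system is in NPS(co-NP), and $x$ has at least two models exactly when $x\in L$. The assumed reduction puts $L$ in $\Delta_2^p$. ∎

Finally, we show that the conditions in Theorems 1 and 2 fail relative to an oracle.

**Theorem 4.** *There is an oracle relative to which, for every $k\ge1$, the class $\mathrm{TF}\Sigma_{k+1}^p$ has no complete problem.*

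**Proof.** List as $K_1,K_2,\dots$ all polynomially bounded relations defined by clocked $\Pi_k^p$ oracle machines, where $k=k_i\ge1$ depends on the index $i$. The *block* $(i,n)$ consists of the strings $\langle1^i,w,z_1,\dots,z_k\rangle$ with $w,z_1,\dots,z_k\in\{0,1\}^n$. We consider only oracles contained in the union of the blocks. Relative to an oracle $O$, a string $w\in\{0,1\}^n$ *solves* this block if
$$\forall z_1\exists z_2\cdots\ \langle1^i,w,z_1,\dots,z_k\rangle\in O.$$
A block is *solvable* if some string solves it, and *full* if it is contained in $O$. Full blocks are solvable.

At each stage, the contents of finitely many blocks are frozen and finitely many indices are *protected*. An oracle is *admissible* if it agrees with the frozen blocks and every unfrozen block with a protected index is solvable. We always freeze blocks according to an admissible oracle, so the set of admissible oracles can only shrink. There are two kinds of tasks, and task $i$ precedes all tasks $(i,r,h)$.

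*Task $i$.* If $K_i$ has an instance without a solution relative to some admissible oracle, freeze the finitely many blocks on which this fact depends. Otherwise protect $i$. In that case let $Q_i$ be the problem of finding, on input $1^n$, a string that solves block $(i,n)$. The finitely many inputs whose blocks are already frozen count as malformed.

*Task $(i,r,h)$, for protected $i$ and clocked poly-time oracle transducers $r,h$.* Let $(i,n)$ be unfrozen. For each possible content $Z$ of this block, let $O_Z$ agree with the frozen blocks, have content $Z$ in block $(i,n)$, and be full in all other blocks. Every $O_Z$ was admissible just before $i$ became protected. So $K_i$ is total relative to every $O_Z$.

Suppose that $(r,h)$ correctly reduces $Q_i$ to $K_i$ on input $1^n$ whenever $Z$ is solvable. Then
$$Z\text{ is unsolvable}\iff\exists y\,\bigl[K_i(r(1^n),y)\text{ and }h(1^n,y)\text{ does not solve }Z\bigr].$$
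The right side is a $\Sigma_{k+1}^p$ condition on $O_Z$. Replace its quantifiers by gates, and write its poly-time part in disjunctive or conjunctive normal form to match the last quantifier. This gives a circuit in the bits of $Z$ of depth $k+2$, with an OR on top. Its size is at most $2^{p(n)}$ and its bottom fan-in at most $p(n)$, for a polynomial $p$ depending only on the task.

The left side is the read-once formula with $k+1$ alternating levels, an AND on top and all fan-ins $2^n$, applied to the negated bits of $Z$. Take the OR of $2^n$ copies of the circuit on disjoint variables, and merge the top gates. After negating the inputs, this is a depth-$(k+2)$ circuit for $F_{k+2,n}$. For large $n$ it contradicts Lemma 1(2).

So for some $n$ the reduction fails on a solvable $Z$. The oracle $O_Z$ is admissible. Following it, freeze block $(i,n)$ and the finitely many blocks on which the failure depends.

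After all tasks, make every block that was never frozen full. The resulting oracle is admissible at every stage. If $K_i$ is total relative to it, then $i$ is protected. In that case $Q_i$ belongs to $\mathrm{TF}\Sigma_{k_i+1}^p$ and does not reduce to $K_i$. ∎

**Corollary 1.** *Relative to the oracle of Theorem 4, $\mathrm{NPS}(\mathcal C)$ has no strongest system whenever $\Pi_k^p\subseteq\mathcal C\subseteq\Sigma_{k+1}^p$ for some $k\geq1$.*

**Proof.** A strongest system would satisfy statement (4) of Theorem 1, whether or not $\mathcal C$ is regular. The proofs of Lemmas 2, 5 and 6 remain valid relative to any oracle when sentences and circuits may contain oracle gates. They would give a complete problem, contrary to Theorem 4. ∎

**Corollary 2.** *Let $k\ge1$ and suppose $\Sigma_{k+1}^p=\Pi_{k+1}^p$. Then $\mathrm{NPS}(\mathcal C)$ has a strongest system for every regular $\mathcal C$ with $\Pi_k^p\subseteq\mathcal C\subseteq\Sigma_{k+1}^p$.*

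**Proof.** Theorem 3(1) applies to $\Sigma_{k+1}^p$ and gives statement (4) of Theorem 1. ∎

## 4 Conclusion and Future Work

For $k\geq1$ and every regular class between $\Pi_k^p$ and $\Sigma_{k+1}^p$, a strongest NP-system exists exactly when $\mathrm{TF}\Sigma_{k+1}^p$ has a complete problem. When it exists, it can be chosen so that translations into it leave the models unchanged. By Corollary 1, existence has no relativizing proof. By Corollary 2, a proof of non-existence would separate $\Sigma_{k+1}^p$ from $\Pi_{k+1}^p$. A strongest NP-system does exist for model checking in PSPACE, while among all NP-systems each one lies strictly below another.

Two questions remain. We do not know whether either of the two conditions in Theorem 2 implies the other. We also do not know whether a strongest NP-system at one level $k\geq1$ yields one at any other such level.

## References

[1] M. Agrawal, V. Arvind: Quasi-linear truth-table reductions to p-selective sets. *Theoretical Computer Science* 158, 1996.

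[2] R. Beigel, M. Kummer, F. Stephan: Approximable sets. *Information and Computation* 120, 1995.

[3] N. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, C. Tamon: Oracles and queries that are sufficient for exact learning. *Journal of Computer and System Sciences* 52, 1996.

[4] A. Dahan, A. Dawar: Relativization of Gurevich's conjectures. arXiv:2002.03725, 2020.

[5] L. Fortnow, A. Pavan, S. Sengupta: Proving SAT does not have small circuits with an application to the two queries problem. *Journal of Computer and System Sciences* 74, 2008.

[6] Y. Gurevich: Logic and the challenge of computer science. In *Current Trends in Theoretical Computer Science*, 1–57, Computer Science Press, 1988.

[7] J. Håstad: Almost optimal lower bounds for small depth circuits. *Advances in Computing Research* 5, 1989.

[8] R. Kleinberg, O. Korten, D. Mitropolsky, C. Papadimitriou: Total functions in the polynomial hierarchy. In *Proc. ITCS*, 2021.

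[9] R. Lipton, N. Young: Simple strategies for large zero-sum games with applications to complexity theory. In *Proc. STOC*, 1994.

[10] M. Ogihara: Polynomial-time membership comparable sets. *SIAM Journal on Computing* 24(5), 1068–1081, 1995.

[11] P. Pudlák: Incompleteness in the finite domain. *Bulletin of Symbolic Logic* 23, 2017. arXiv:1601.01487.

[12] Y. Shen, X. Zhao: NP-logic systems and model-equivalence reductions. In *Proc. CCA*, 2010. arXiv:1006.0403.

[13] M. Sipser: On relativization and the existence of complete sets. In *Proc. ICALP*, 523–531, 1982.

[14] L. Stockmeyer: The polynomial-time hierarchy. *Theoretical Computer Science* 3, 1–22, 1976.

[15] C. Wrathall: Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science* 3, 23–33, 1976.

[16] X. Zhao, H. Kleine Büning: Model-equivalent reductions. In *Lecture Notes in Computer Science* 3569, 355–370, Springer, 2005.
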